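\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{{\mathbf E}}
\newcommand{\I}{{\mathbf I}}

\begin{document}

\title{A polling system with size-based service whose stability is not
determined by finitely many generalised moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-queue adaptive polling system of Chernova, Foss and Kim
when service times at the limited queue are known on arrival and that
queue may be served in any non-preemptive order. We find the largest and
the smallest stability thresholds over all such orders. For suitable
fixed arrival rates, no finite collection of integrals of the
service-time distribution decides whether the optimal order is stable.
With the mean fixed, the best choice of $n$ integrals leaves a worst-case
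uncertainty of exact order $n^{-3/2}$ in its threshold. We also find, up
to constant factors, how much can be gained or lost by departing from the
order of arrival.
\end{abstract}

\section{Introduction}

For cyclic polling systems with the classical service policies, stability
is decided by the means of the primitives (Fricker and Ja\"{\i}bi (1994)),
and the order of service within a queue is studied for its effect on
delays (Wierman et al.\ (2007)). Chernova et al.\ (2012b) showed that the
means do not suffice for an adaptive policy. In their system, station 2
is served exhaustively. The service limit at station 1 is raised from $1$
to $1+m$ whenever station 2 is found empty. Under first-in-first-out
(FIFO) service, the system is stable if and only if the arrival rate at
station 1 is below an explicit threshold $r^0$. This threshold involves
the Laplace transform of the service-time distribution $B_1$ at station 1,
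evaluated at the arrival rate of station 2. Thus, for given arrival
rates, two integrals of $B_1$ still settle the question.

In this article we keep that system and let the order of service at
station 1 be any non-preemptive rule, which may use the whole past and
the service times of the waiting customers. There are three main results.
\begin{itemize}
\item The attainable thresholds fill an interval $[r^-,r^+]$, which we
compute from the quantiles of $B_1$ (Theorem~\ref{th1}). We have
$r^-<r^0<r^+$ unless $B_1$ is degenerate. A single rule attains $r^+$ for
every $B_1$.
\item There are fixed arrival rates at which no finite set of integrals
$\int f_i\,dB_1$ decides stability. Two distributions may agree on all of
them, while one is stable under the optimal rule and the other is
unstable under every rule. For a fixed mean, the best $n$ integrals
determine $r^+$ with worst-case error of exact order $n^{-3/2}$. For $n$
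power moments on a bounded interval, the order is $n^{-1}$
(Theorem~\ref{th2}).
\item As $m\to\infty$, the suprema of $r^+/r^0$ and of $r^0/r^-$ over the
other parameters have exact orders $m^{1/3}(\log m)^{-2/3}$ and
$(m/\log m)^{1/2}$ (Theorem~\ref{th3}).
\end{itemize}
The optimal rule observes whether station 2 is empty. We also give a
simple rule that uses neither this observation nor any parameter of the
model. It obeys the same $n^{-3/2}$ lower bound and attains the same
maximal order of gain. Finally, we give an example where serving the
shortest job first destabilises a system that is stable under FIFO.

Dependence of stability on more than the means was proved for a
re-entrant network by Dai et al.\ (2004), and conjectured for other
models by Foss (2009) and Chernova et al.\ (2012a). Size-based rules are
known to destabilise networks with several resources (Verloop et al.\
(2005); Chojecki and Kruk (2022)). In packing models, capacity depends on
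the distribution of the resource requirements (Coffman and Stolyar
(2001); Yao et al.\ (2026)). We know of no earlier treatment of
size-based service in the present model. Several of our tools are
borrowed. Assignment by size intervals goes back to Derman et al.\
(1972), and service in batches is a standard way to maximise throughput
(Armony and Bambos (2003)). The exponent $3/2$ comes from the theory of
Kolmogorov widths (Gluskin (1974); Pinkus (1985)), to which we reduce the
stability question.

\section{The Model and Its Stability Thresholds}

One server alternates between stations 1 and 2. Station $i$ has Poisson
input of rate $\lambda_i>0$ and i.i.d.\ service times with distribution
$B_i$ and mean $b_i\in(0,\infty)$. Each trip between the stations takes
an exponential time with mean $\gamma>0$. All these variables are
independent. The server leaves station 2 as soon as it is empty. If it
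was already empty on the server's arrival, the next visit to station 1 is
{\it modified} and has limit $k=m+1$. Otherwise that visit is
{\it standard} and has limit $1$. A visit to station 1 ends when the
number of services reaches the limit or the queue is empty. Throughout,
$$
m\ge1,\qquad \rho:=\lambda_2b_2<1 .
$$

The service time $\sigma$ of a customer at station 1 is called its
{\it size} and is revealed on arrival. Whenever a service at station 1 is
due, a {\it discipline} selects one of the waiting customers, who is then
served without interruption. The selection may depend on the history of
both stations and on independent randomisation. Put
$$
\alpha=\frac1{1+\lambda_2\gamma},\qquad Y=e^{-\lambda_2\sigma},\qquad
\beta=\E Y,\qquad r(c)=\frac{1-\rho}{b_1+2\gamma c}.
$$
Here $\alpha$ and $Y$ are the probabilities that station 2 receives no
customer during a trip and during a service of size $\sigma$. The
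argument $c$ will be the number of visits spent per customer.

\subsection{Embedded Process}

A {\it slot} is an epoch at which the server is at station 1, is free,
and has not reached its limit. The slot is {\it used} if a service
starts, and {\it wasted} if queue 1 is empty. It is {\it clean} if
station 2 is empty, and {\it dirty} otherwise. Let $t_n$ be the time of
the $n$th slot, and let $i_n\in\{1,\dots,k\}$ be the number of services
still allowed in the visit. The {\it type} of the slot is $j_n=i_n$ if it
is clean, and $j_n=k+1$ if it is dirty. In a used slot, $Y_n$ is the
value of $Y$ for the selected customer.

At time $0$ the system is empty and the server is leaving station 1. This
state recurs at the first slot that is both wasted and clean. Let $\tau$
be the index of that slot and $T=t_\tau$, with $T=\infty$ if there is
none. We call the system {\it stable} if $\E T<\infty$, and
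{\it unstable} otherwise. All the specific disciplines below start afresh
at time $T$, so for them this is positive recurrence of a regenerative
process. A discipline {\it has threshold} $r$ if the system is stable for
$\lambda_1<r$ and unstable for $\lambda_1>r$.

\subsection{Auxiliary Balance Equations}

Let $B_1^{-1}$ be the quantile function. Let $y:(0,1)\to(0,1]$ be one of
$$
y^+(u)=e^{-\lambda_2B_1^{-1}(u)},\qquad y^-(u)=y^+(1-u),\qquad
y^0(u)=\beta .
$$
For $0=s_0\le s_1\le\dots\le s_{k+1}=1$, write $x_j=s_j-s_{j-1}$ and
$w_j=\int_{s_{j-1}}^{s_j}y(u)\,du$. Consider the following equations for
$s_1,\dots,s_k$ and $\mu$:
\begin{equation}\label{bal}
\mu=\alpha w_1,\quad x_1=w_2+\alpha(1-k\mu),\quad
x_j=w_{j+1}\ \ (1<j<k),\quad x_k=\alpha\mu .
\end{equation}
They describe an infinite backlog, laid out along $(0,1)$, in which slots
of type $j$ take their customers from $(s_{j-1},s_j)$. Per customer
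served, there are $x_j$ slots of type $j$, $\mu$ modified visits,
$1-k\mu$ standard visits, and
$$
c:=1-m\mu
$$
visits in all.

\begin{prop}\label{p1}
Equations \eqref{bal} have a solution. In every solution all $x_j$ are
positive and, with $\bar y_j=w_j/x_j$,
\begin{equation}\label{bounds}
\frac{\alpha}{2k}\le\frac{\alpha c}2\le s_1\le s_k\le\alpha,\qquad
1+\frac{m\alpha^2\bar y_1}{2}\le\frac1c\le1+m\alpha^2\bar y_1 .
\end{equation}
\end{prop}

\begin{proof}
Take a probability vector on
$\{1,\dots,k\}\times\{\text{clean},\text{dirty}\}$ and call the first
coordinate the level. Let $x_i$ be the clean mass at level $i$. This
defines $w_1,\dots,w_k$ and $\mu=\alpha w_1$. Move all the mass at each
level $i\ge2$ to level $i-1$, making an amount $w_i$ of it clean and the
rest dirty. Of the mass originally at level 1, move an amount $\mu$ to
level $k$ and keep the rest at level 1; make a fraction $\alpha$ of each
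part clean and the rest dirty. This map is continuous, so it has a fixed
point by Brouwer's theorem. At a fixed point each level $i\ge2$ has mass
$\mu$, so level 1 has mass $1-m\mu$ and \eqref{bal} holds.

In any solution, $w_2\le x_2\le\dots\le x_k=\alpha\mu$. Hence
$x_1\le\alpha c$ and $s_k\le\alpha c+m\alpha\mu=\alpha$. Since
$\mu\le x_1\le c$, we have $1=c+m\mu\le kc$ and
$x_1\ge\alpha(c-\mu)\ge\alpha c-x_1$. Together with
$1/c=1+m\alpha\bar y_1x_1/c$, this gives \eqref{bounds}. As $y>0$,
positivity passes from $x_1$ to $\mu$ and then to $x_k,\dots,x_2$.
\end{proof}

If the $\bar y_j$ are regarded as given, then \eqref{bal} is a linear
system in $x_1,\dots,x_k,\mu$. Elimination shows that it has a unique
solution, with
\begin{equation}\label{mu}
\mu=\frac{\alpha^2\bar y_1}
{1+\alpha^2\bar y_1(k-\bar y_2\cdots\bar y_k)} .
\end{equation}
Let $c^+,c^-,c^0$ be the values of $c$ for $y^+,y^-,y^0$, and put
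$$
r^+=r(c^+),\qquad r^-=r(c^-),\qquad r^0=r(c^0).
$$
By \eqref{mu} with $\bar y_j=\beta$, the number $r^0$ is the threshold
found by Chernova et al.\ (2012b).

The next proposition shows that $c^\pm$ are well defined. Let $V$ be the
set of vectors $v$ with
$$
v_0\ge v_1\ge\dots\ge v_k\ge0,\qquad v_0/\alpha+\alpha(kv_1-v_k)=m .
$$
For $v\in V$ we have $0<v_0\le m$ and $\alpha v_1\le1$. Put
$g=1-\alpha v_1\in[0,1]$ and
$$
\ell_j(y)=g+v_j-v_{j-1}y\quad(1\le j\le k),\qquad \ell_{k+1}(y)=g .
$$

\begin{prop}\label{p2}
For $y=y^\pm$ the solution of \eqref{bal} is unique, and
\begin{equation}\label{dual}
c^+=\max_{v\in V}\E\min_{j\le k+1}\ell_j(Y),\qquad
c^-=\min_{v\in V}\E\max_{j\le k+1}\ell_j(Y).
\end{equation}
Moreover, $r^-\le r^0\le r^+$, and both inequalities are strict unless
$B_1$ is degenerate.
\end{prop}

\begin{proof}
For any solution of \eqref{bal} and any $v\in V$,
\begin{equation}\label{ident}
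\sum_{j=1}^{k+1}\int_{s_{j-1}}^{s_j}\ell_j(y(u))\,du
=g-v_0w_1+v_1(x_1-w_2)+v_kx_k=1-m\mu=c .
\end{equation}
Under Lebesgue measure, $y^\pm$ have the distribution of $Y$. Hence
$\E\min_j\ell_j(Y)\le c\le\E\max_j\ell_j(Y)$ for $y=y^\pm$.

Put $\theta_j=y(s_j)$ and define
\begin{equation}\label{v}
v_k=K\theta_1\cdots\theta_k,\qquad
v_{j-1}-v_j=K(1-\theta_k)\theta_1\cdots\theta_{j-1}\quad(1\le j\le k),
\end{equation}
with $K>0$ chosen so that $v\in V$. Then $\ell_{j+1}(y)-\ell_j(y)$ equals
$(v_{j-1}-v_j)(y-\theta_j)$ for $j<k$, and $v_{k-1}(y-\theta_k)$ for
$j=k$. By monotonicity of $y^\pm$, on $(s_{j-1},s_j)$ the index $j$
minimises $\ell_i(y(u))$ over $i$ if $y=y^+$, and maximises it if
$y=y^-$. So \eqref{ident} gives \eqref{dual} for every solution. In
particular, $\mu$ is unique. Given $\mu$, equations \eqref{bal} determine
$w_1,s_1,w_2,s_2,\dots$ in turn.

Finally, \eqref{ident} for $y^0$ reads $c^0=\sum_jx_j\E\ell_j(Y)$, with
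all $x_j>0$. Thus $c^+\le c^0\le c^-$. Equality on either side forces
$\ell_1(Y)=\ell_{k+1}(Y)$ a.s.\ for some $v\in V$, that is, $Y=v_1/v_0$.
\end{proof}

\subsection{Batch Disciplines}

A {\it batch discipline} divides the slots into consecutive rounds. The
$N$ customers waiting at station 1 in the first slot of a round form its
batch. If $N=0$, the round is that single wasted slot. Otherwise it
consists of $N$ slots, in which the batch is served without looking at
the sizes of later arrivals. Let ${\cal G}$ denote the history at the
start of a round, with the sizes in the new batch omitted. Given
${\cal G}$, these sizes are i.i.d.\ with distribution $B_1$.

Let $C$ be the number of slots of the round with $i_n=1$. The discipline
{\it has cost} $c$ if $\E(C\mid{\cal G})=cN+o(N)$ as $N\to\infty$,
uniformly over rounds and histories.

The batch discipline $\pi^+$ is defined as follows. Solve \eqref{bal}
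with the function $y^+$ of the empirical distribution of the batch,
obtaining $\hat s_j$. Rank the batch by increasing size, and let group
$j$ consist of the ranks in $(N\hat s_{j-1},N\hat s_j]$. In a slot of
type $j$, serve a uniformly chosen remaining member of group $j$. Once
some group is empty, serve the rest of the batch in order of arrival. The
discipline $\pi^-$ is defined in the same way, with $y^-$ and decreasing
size. Neither discipline depends on $\lambda_1$, $B_1$ or $B_2$. Note
that FIFO is also a batch discipline.

\begin{prop}\label{p3}
The disciplines $\pi^+$, $\pi^-$ and FIFO have costs $c^+$, $c^-$ and
$c^0$.
\end{prop}

\begin{proof}
Given $N$, the law of $C$ depends on the past only through $(i_n,j_n)$ in
the first slot of the round, so uniformity is automatic. We write
$\approx$ for equality up to $o(N)$ in probability.

Consider $\pi^\pm$. The empirical version of $y^\pm$ converges a.s.\ to
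$y^\pm$ in $L^1(0,1)$. Every limit point of the empirical solutions
therefore solves \eqref{bal}, and $\hat s_j\to s_j$ by uniqueness. So
group $j$ has $x_jN+o(N)$ members, and their average value of $Y$ tends
to $\bar y_j$. We may draw the random order of each group in advance. The
sum of $Y$ over its first $l$ members is then $\approx\bar y_jl$,
uniformly in $l$. This follows from Chebyshev's inequality on a grid of
values of $l/N$ and from monotonicity in $l$.

Let $n^*$ be the number of slots until some group is empty. Among them,
let $X_j$ have type $j$, and let $U_j$ of these see no arrival at station
2 during the service. Let $M$ be the number of modified visits begun in
these slots. The number of standard visits is $n^*-kM+O(1)$. Doob's
inequality, for martingales with at most $N$ bounded increments, gives
$$
U_j\approx\bar y_jX_j,\quad M\approx\alpha U_1,\quad
X_1\approx U_2+\alpha(n^*-kM),\quad X_k\approx\alpha M .
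$$
Also $X_j=U_{j+1}+O(1)$ for $1<j<k$. This is the linear system behind
\eqref{mu}, multiplied by $n^*$. Hence $M\approx\mu n^*$ and
$X_j\approx x_jn^*$ for all $j\le k+1$. Some group has been emptied and
all $x_j>0$, so $n^*\approx N$. Thus $C\approx n^*-mM\approx c^\pm N$.
Since $C\le N$, we may take expectations.

For FIFO the same relations hold with $n^*=N$ and $\bar y_j=\beta$.
\end{proof}

\subsection{Stability Analysis}

\begin{theorem}\label{th1}
{\rm(i)} If $\lambda_1\ge r^+$, the system is unstable under every
discipline. If $\lambda_1<r^+$, it is stable under $\pi^+$.

{\rm(ii)} If $\lambda_1<r^-$, the system is stable under every
discipline. If $\lambda_1>r^-$, it is unstable under $\pi^-$.

{\rm(iii)} Every number in $[r^-,r^+]$ is the threshold of some
discipline.
\end{theorem}

\begin{proof}
{\it A drift identity.} Let ${\cal F}_n$ be the history up to and
including the selection in slot $n$. Fix $v\in V$ and put
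$$
h_n=-g\,i_n-v_{i_n}\I(\text{slot $n$ is clean}).
$$
The first slot of a visit is clean with probability $\alpha$. So the mean
of $h$ in that slot is $-g-\alpha v_1=-1$ for a standard visit, and
$-gk-\alpha v_k=-1-v_0/\alpha$ for a modified one. After a used clean
slot with $i_n\ge2$, the next slot is clean with probability $Y_n$. After
a used clean slot with $i_n=1$, the next visit is modified with
probability $\alpha Y_n$. After a dirty slot, the rest of the visit is
dirty and the next visit is standard. In every used slot, therefore,
\begin{equation}\label{h}
\I(i_n=1)+\E(h_{n+1}-h_n\mid{\cal F}_n)=\ell_{j_n}(Y_n).
\end{equation}
In a wasted dirty slot, $1+\E(h_{n+1}-h_n\mid{\cal F}_n)=g\,i_n$.

Let $\varphi$ be a bounded measurable function with
$\bar\varphi:=\E\varphi(Y)\ge0$. Put
$$
\varepsilon=1-\rho-\lambda_1(b_1+2\gamma\bar\varphi),\qquad
W_n=b_2Q_n+\sum\bigl(\sigma+2\gamma\varphi(Y)\bigr)+2\gamma h_n .
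$$
Here $Q_n$ is the length of queue 2 in slot $n$, and the sum is over the
customers at station 1, including the selected one. Note that
$\varepsilon$ has the sign of $r(\bar\varphi)-\lambda_1$. For $n<\tau$,
let $D_n=\ell_{j_n}(Y_n)-\varphi(Y_n)$ in a used slot and $D_n=g\,i_n$ in
a wasted one.

The interval from $t_n$ to $t_{n+1}$ consists of the selected service, if
any, and, if the visit ends, of two trips and a stay at station 2. By
Wald's identity, the mean length of that stay is $b_2$ times the mean
number of services in it. Arrivals increase $W$ at mean rate
$1-\varepsilon$. It follows that
$$
\E\bigl(W_{n+1}-W_n+\varepsilon(t_{n+1}-t_n)\mid{\cal F}_n\bigr)
=2\gamma D_n\qquad(n<\tau).
$$
Let $\nu\le\tau$ be a stopping index with $\E t_\nu<\infty$. Every visit
has at most $k$ slots and follows a trip, so
$\gamma\E\nu\le k\E t_\nu$. The sum $\sum_{n<\nu}|W_{n+1}-W_n|$ is
bounded by a linear function of $\nu$, of the number of arrivals by time
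$t_\nu$, and of their total size at station 1. Hence it is integrable.
Let $\E_q$ denote expectation given that station 1 holds $q$ customers in
the first slot, an event of positive probability. Summation gives
\begin{equation}\label{drift}
\E_q(W_\nu-W_1)=2\gamma\,\E_q\sum_{n<\nu}D_n-\varepsilon\,\E_q(t_\nu-t_1).
\end{equation}
This has two consequences.

(A) {\it If the system is stable, then the right side of \eqref{drift}
with $\nu=\tau$ tends to $-\infty$ as $q\to\infty$.} Indeed, $W_\tau\le0$
and $\E_qW_1\ge qb_1-O(1)$.

(B) {\it Let $\varphi\ge0$ and $\varepsilon>0$. Suppose that, for a
sequence of such indices $\nu\uparrow\tau$ and a constant $K$,
$$
2\gamma\,\E_q\sum_{n<\nu}D_n\le\frac\varepsilon2\,\E_q(t_\nu-t_1)+K
\qquad\text{for all $q$ and $\nu$}.
$$
Then the system is stable.} Indeed, $W$ is bounded below, so
$\frac\varepsilon2\E_q(t_\nu-t_1)\le\E_qW_1+O(1)$. Now average over $q$
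and use monotone convergence.

{\it Small slots.} For a general discipline, call a slot {\it small} if
it is wasted, and put $R=0$. For a batch discipline, fix any integer
$R\ge0$ and call a slot small if it opens a round with $N\le R$. We claim
that for each $\eta>0$ there is $K$, independent of $q$ and $\nu$, with
\begin{equation}\label{small}
\E_q\,\#\{n<\nu:\ \text{slot $n$ is small}\}\le\eta\,\E_q(t_\nu-t_1)+K .
\end{equation}
Take an integer $R'\ge k\lambda_2/\eta$. Station 2 is emptied between
visits to station 1. So each visit after the first that has a slot with
$Q_n>R'$ accounts for more than $R'$ new arrivals at station 2. The mean
number of slots $n<\nu$ with $Q_n>R'$ is thus at most
$k+\eta\E_q(t_\nu-t_1)$.

Next consider a small slot with $Q_n\le R'$. If there are no further
arrivals, then $\tau\le n+R+1$. Reaching $\tau$ then takes at most $R$
services at station 1, $R'$ services at station 2, and $2R+2$ trips. So
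$\tau\le n+R+1$ with probability at least some constant $\delta>0$, given
${\cal F}_n$ in the general case and given ${\cal G}$ in the batch case.
At most $R+1$ slots satisfy $n<\tau\le n+R+1$. Hence the mean number of
small slots $n<\tau$ with $Q_n\le R'$ is at most $(R+1)/\delta$, and
\eqref{small} follows.

{\it Necessity of $\lambda_1<r^+$.} Take $v$ attaining the maximum in
\eqref{dual}, and $\varphi=\min_j\ell_j$. Then $\bar\varphi=c^+$ and all
$D_n\ge0$. If $\lambda_1\ge r^+$, then $\varepsilon\le0$, and (A) rules
out stability.

{\it Sufficiency of $\lambda_1<r^-$.} Take $v$ attaining the minimum in
\eqref{dual}, and $\varphi=\max_j\ell_j\ge g\ge0$. Then $\varepsilon>0$.
We have $D_n\le0$ in used slots and $D_n\le k$ in wasted ones. By
induction, $\E t_p<\infty$ for every $p$. So \eqref{small} allows us to
apply (B) with $\nu=\min(\tau,p)$.

{\it A batch discipline of cost $c$ has threshold $r(c)$.} Take any
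$v\in V$ and $\varphi\equiv c$. Let $\nu$ be the smaller of $\tau$ and
the first index of the $p$th round. Then $\nu$ opens a round, and
$\E t_\nu<\infty$ by induction on $p$. By \eqref{h}, the sum of $D_n$
over a round has conditional mean $\E(C\mid{\cal G})-cN+O(1)$. Given
$\eta>0$, this is at most $\eta b_1N+K_1\I(N\le R)$ in absolute value,
for suitable $R$ and $K_1$. The conditional mean duration of the round is
at least $b_1N$. Using \eqref{small} with $\eta/K_1$ in place of $\eta$,
we get
$$
\Bigl|\E_q\sum_{n<\nu}D_n\Bigr|\le2\eta\,\E_q(t_\nu-t_1)+K_2 ,
$$
with $K_2$ independent of $q$ and $p$. Choose
$\eta=|\varepsilon|/(8\gamma)$. If $\varepsilon>0$, then (B) gives
stability. If $\varepsilon<0$ and the system were stable, the bound would
extend to $\nu=\tau$ by dominated convergence, contradicting (A).

With Proposition~\ref{p3}, this completes (i) and (ii). For (iii), choose
between $\pi^+$ and $\pi^-$ by an independent biased coin in each round.
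This gives every cost in $[c^+,c^-]$.
\end{proof}

\section{Dependence on the Service-Time Distribution}

Fix $m$, $\gamma$, $\lambda_2$, $B_2$ and a mean $b>0$. Write $r^+(B)$
and $c^+(B)$ for the values of $r^+$ and $c^+$ when $B_1=B$. Two
distributions {\it agree on} $f_1,\dots,f_n$ if both have mean $b$ and
they give the same integral to each $f_i$.

\begin{theorem}\label{th2}
There are positive constants $\lambda_1$, $a$ and $A$ such that the
following hold for every $n\ge1$.

{\rm(i)} For any real functions $f_1,\dots,f_n$, there are finitely
supported distributions $B,B'$ on $[0,2b]$ that agree on them and satisfy
$$
r^+(B)\ge\lambda_1+an^{-3/2},\qquad r^+(B')\le\lambda_1-an^{-3/2}.
$$

{\rm(ii)} There are bounded continuous functions $f_1,\dots,f_n$ such
that any two distributions on $[0,\infty)$ that agree on them satisfy
$|r^+(B)-r^+(B')|\le An^{-3/2}$.

{\rm(iii)} For $f_i(\sigma)=\sigma^i$ and distributions on $[0,2b]$, the
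conclusions of {\rm(i)} and {\rm(ii)} hold with $n^{-1}$ in place of
$n^{-3/2}$.
\end{theorem}

\noindent{\bf Remark.} The rate $\lambda_1$ is chosen before $n$ and the
$f_i$. At this rate, the system with $B$ is stable under $\pi^+$, and the
system with $B'$ is unstable under every discipline.

\begin{proof}
The derivative of $r(c)$ on $[0,1]$ is bounded and bounded away from
zero, so we may work with $c^+$.

{\it Reduction of the lower bounds.} Put
$\omega=\frac13\min\{\alpha/(2k),1-\alpha\}$. Suppose that $B$ has an
atom of mass at least $1-2\omega$ at $t$, and let
$\theta=e^{-\lambda_2t}$. Then $y^+=\theta$ on $(2\omega,1-2\omega)$. By
\eqref{bounds}, this interval contains $s_1,\dots,s_k$. So \eqref{v}
gives $v_j=v_0\theta^j$, and
\begin{equation}\label{kink}
c^+(B)=g(\theta)-v_0(\theta)\int(e^{-\lambda_2\sigma}-\theta)_+\,dB(\sigma),
\end{equation}
where $x_+=\max(x,0)$ and
$$
v_0(\theta)=\frac{\alpha m}{1+\alpha^2(k\theta-\theta^k)}\ge v_0(1)>0,
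\qquad g(\theta)=1-\alpha\theta v_0(\theta).
$$

Let $J=[b-\zeta,b+\zeta]$, where $0<\zeta\le\omega b/2$. For $t\in J$, a
distribution $F$ on $J$, and $0\le z\le b/2$, put
$$
B_{t,F,z}=(1-2\omega)\delta_t+\omega F
+\frac\omega2(\delta_{t'-z}+\delta_{t'+z}),
$$
with $t'$ chosen to make the mean equal to $b$. Then
$|t'-b|\le\zeta/\omega$, so the support lies in $[0,2b]$. Let
$\theta_*=e^{-\lambda_2b}$. By \eqref{kink}, as $\zeta\to0$,
$c^+(B_{t,F,z})$ converges uniformly in $t,F,z$ to the strictly
decreasing function
$$
\phi(z)=g(\theta_*)-\frac\omega2v_0(\theta_*)\theta_*(e^{\lambda_2z}-1).
$$
Fix $\zeta$ so small that
$c^+(B_{t,F,0})>\phi(b/4)>c^+(B_{t,F,b/2})$ for all $t$ and $F$. Put
$\lambda_1=r(\phi(b/4))$.

Suppose that $F$ and $F'$ have equal means and give equal integrals to
the $f_i$. Then $B=B_{t,F,z}$ and $B'=B_{t,F',z}$ agree on the $f_i$. For
every $z$,
$$
c^+(B')-c^+(B)=\omega v_0(\theta)\Gamma,\qquad
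\Gamma:=\int(e^{-\lambda_2\sigma}-\theta)_+\,d(F-F')(\sigma).
$$
By continuity, we can choose $z$ so that the average of $c^+(B)$ and
$c^+(B')$ is $\phi(b/4)$. It remains to find $t\in J$ and such a pair
$F,F'$, finitely supported, with $\Gamma$ of the required order.

{\it Lower bound in} (i). We use the standard trace argument for widths.
Let $d=2n+2$. Take equally spaced points $y_0<\dots<y_{d+1}$ spanning the
interval $e^{-\lambda_2J}$. Their spacing $\Delta$ is of order $1/n$. Let
$e_l$ be the unit mass at $-\lambda_2^{-1}\log y_l$. For
$\xi\in{\mathbb R}^d$, the signed measure
$$
\Lambda_\xi=\sum_{l=1}^d\xi_l(e_{l-1}-2e_l+e_{l+1})
$$
has total mass zero and total variation at most $4\|\xi\|_1$. Moreover,
$$
\int(e^{-\lambda_2\sigma}-y_l)_+\,d\Lambda_\xi(\sigma)=\Delta\,\xi_l
\qquad(1\le l\le d).
$$
The vectors $\xi$ for which $\Lambda_\xi$ annihilates
$\sigma,f_1,\dots,f_n$ form a subspace of dimension at least $d/2$. The
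orthogonal projection $P$ onto it has trace at least $d/2$, so
$P_{ll}\ge1/2$ for some $l$. Let $\xi$ be the $l$th column of $P$. Then
$\xi_l\ge1/2$ and $\|\xi\|_1\le\sqrt d$. Take $\theta=y_l$, and let
$F,F'$ be the normalised positive and negative parts of $\Lambda_\xi$.
This gives $\Gamma\ge\Delta/(4\sqrt d)$, which is of order $n^{-3/2}$.

{\it Lower bound in} (iii). We recall three classical facts about the
error of best uniform approximation by polynomials of degree $n$ on a
compact interval (see DeVore and Lorentz (1993)). The error is $O(1/n)$
uniformly over functions with a given Lipschitz constant, and $O(1/n^2)$
for a function with a Lipschitz derivative (Jackson). For $|x|$ on
$[-1,1]$ it is at least a positive constant times $1/n$ (Bernstein).

Take $t=b$. The function $(e^{-\lambda_2\sigma}-\theta_*)_+$ differs from
$\frac12\lambda_2\theta_*|\sigma-b|$ by a function with a Lipschitz
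derivative. So its error $E_n$ on $J$ is at least a positive constant
times $1/n$ for large $n$, and hence for all $n$ by monotonicity. By
Chebyshev's alternation theorem, $E_n$ is the integral of this function
against a signed measure on $n+2$ points that has total variation $1$ and
annihilates polynomials of degree at most $n$. The normalised positive
and negative parts of that measure give $\Gamma=2E_n$.

{\it Upper bounds.} For $v\in V$, the function $g-\min_j\ell_j(y)$ is
convex and piecewise linear, vanishes at $0$, and has slopes in $[0,m]$.
On $[0,1]$ it is therefore a combination of functions $(y-\theta)_+$,
$0\le\theta\le1$, with non-negative coefficients of sum at most $m$. By
\eqref{dual},
\begin{equation}\label{lip}
|c^+(B)-c^+(B')|\le m\sup_{0\le\theta\le1}
\Bigl|\int(e^{-\lambda_2\sigma}-\theta)_+\,d(B-B')(\sigma)\Bigr| .
\end{equation}
The integrands are $\lambda_2$-Lipschitz, so Jackson's bound completes
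(iii).

For (ii) we use a theorem of Gluskin (1974); see also Pinkus (1985,
Chapter VII). For every $n$ there are $\psi_1,\dots,\psi_n\in C[0,1]$
such that each $\psi\in C^2[0,1]$ with $\|\psi\|_\infty\le1$ and
$\int_0^1|\psi''|\le1$ lies within $A_0n^{-3/2}$ of their span in the
uniform norm. Here $A_0$ is an absolute constant. Each $(y-\theta)_+$ is
a uniform limit of such functions $\psi$. So (ii) follows from
\eqref{lip} with $f_i(\sigma)=\psi_i(e^{-\lambda_2\sigma})$.
\end{proof}

\section{Dependence on the Order of Service}

\subsection{Largest Gain and Largest Loss}

We write $\asymp$ when the ratio of the two sides lies between positive
absolute constants.

\begin{theorem}\label{th3}
As $m\to\infty$, with suprema over all $\gamma,\lambda_2,B_1,B_2$
satisfying $\rho<1$,
$$
\sup\frac{r^+}{r^0}\asymp\frac{m^{1/3}}{(\log m)^{2/3}},\qquad
\sup\frac{r^0}{r^-}\asymp\Bigl(\frac{m}{\log m}\Bigr)^{1/2}.
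$$
\end{theorem}

\begin{proof}
{\it Upper bounds.} Let $(c',c)$ be $(c^+,c^0)$ or $(c^0,c^-)$, and let
$x_1,\bar y_1$ belong to the solution that gives $c$. The ratio to be
bounded is $G=(b_1+2\gamma c)/(b_1+2\gamma c')$, and we may assume
$G\ge2$. Since $G\le c/c'$ and $c\le1$, \eqref{bounds} gives the first
two of the inequalities
$$
G-1\le m\alpha^2,\qquad G\le2/\bar y_1,\qquad G-1\le2\gamma c/b_1 .
$$
The third is immediate. By Jensen's inequality, $\log(1/\bar y_1)$ is at
most $\lambda_2b_1$ in the first case, and at most
$\lambda_2b_1/x_1\le2\lambda_2b_1/(\alpha c)$ in the second. As
$\lambda_2\gamma\le1/\alpha$, the product $(G-1)\log(G/2)$ is at most
$2/\alpha$ and $4/\alpha^2$, respectively. Using $\alpha^{-2}\le m/(G-1)$,
we obtain, respectively,
$$
(G-1)^3\log^2(G/2)\le4m,\qquad (G-1)^2\log(G/2)\le4m .
$$

{\it Examples.} Take $\lambda_2=1$ and $b_2=1/2$. For a large number $H$
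specified below, choose $\gamma$ so that $m\alpha^2=H$.

For the gain, let $H^3\log^2H=m$, so that $1+\gamma=H\log H$. Let
$\sigma=0$ with probability $2/H$, and $\sigma=\log H$ otherwise. Then
$\beta\le3/H$, so $c^0\ge1/4$ by \eqref{bounds}. For $y^+$ we have
$\bar y_1=1$, since $s_1\le\alpha\le2/H$. Hence $c^+\le2/H$, and
$r^+/r^0\ge(\gamma/2)/(\log H+4\gamma/H)\asymp H$.

For the loss, let $H^2\log H=m$. Let $\sigma=\log H$ with probability
$\alpha$, and $\sigma=0$ otherwise. Then $b_1=(1+\gamma)/H$ and
$\beta\ge1/2$, so $c^0\le4/H$. For $y^-$ we have $\bar y_1=1/H$, so
$c^-\ge1/2$. Hence $r^0/r^-\ge\gamma/(b_1+8\gamma/H)\asymp H$.
\end{proof}

\subsection{Two Simple Disciplines}

The {\it two-ended} batch discipline serves the shortest remaining member
of the batch in a standard visit, and the longest remaining member in
each slot of a modified visit.

\begin{prop}\label{p4}
The two-ended discipline has threshold $r\bigl(u+(1-u)/k\bigr)$, where
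$u$ is the unique root in $(0,1)$ of
\begin{equation}\label{two}
1-u=\alpha^2\Bigl(k\int_0^uy^+(s)\,ds+\int_u^1y^+(s)^k\,ds\Bigr).
\end{equation}
Theorem~{\rm\ref{th2}(i)} and the first relation of Theorem~{\rm\ref{th3}}
remain true, with other constants, when $r^+$ is replaced by this
threshold.
\end{prop}

\begin{proof}
The left side of \eqref{two} minus the right side is continuous and
strictly decreasing in $u$, positive at $0$ and negative at $1$.

Suppose that $u_NN$ members of a batch are served in standard visits.
These are the shortest ones, and the round has $(1-u_N)N/k+O(1)$ modified
visits. Except in the first and last visits of the round, the customers
to be served are determined when the server leaves station 2. Given the
history at that time, the following visit is modified with probability
$\alpha^2\prod Y$, the product being over those customers. By Doob's
inequality, $(1-u_N)N/k$ differs by $o(N)$ in probability from the sum of
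these probabilities. Modified visits take consecutive members of the
sorted batch. So replacing their products by $\frac1k\sum Y^k$ changes
the sum by at most $1$, by telescoping. Thus $u_N$ satisfies \eqref{two}
up to an error that tends to zero in probability, and $u_N\to u$. The
cost is $u+(1-u)/k$, and the proof of Theorem~\ref{th1} gives the
threshold.

In the gain example of Theorem~\ref{th3}, \eqref{two} gives
$1\ge H\min(u,2/H)$. So $u\le1/H$ and the cost is at most $2/H$, which is
all that the example needs. The upper bound holds because the threshold
is at most $r^+$.

For distributions on $[0,2b]$, \eqref{two} gives
$(1-\alpha^2)/k\le u\le1-\alpha^2e^{-2k\lambda_2b}$. Decrease $\omega$ so
that this range lies in $(2\omega,1-2\omega)$. The function
$\chi(y)=ky-y^k$ is strictly increasing on $[0,1]$. If $B$ has an atom of
mass at least $1-2\omega$ at $t$, and $\theta=e^{-\lambda_2t}$, then
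\eqref{two} becomes
$$
u=\frac{1-\alpha^2\,\E\bigl[Y^k+(\chi(Y)-\chi(\theta))_+\bigr]}
{1+\alpha^2\chi(\theta)} .
$$
Use this in place of \eqref{kink}. The limit $\phi(z)$ is again strictly
decreasing, since $Y^k$ is convex in $\sigma$ and $\chi$ is strictly
increasing. Add $e^{-k\lambda_2\sigma}$ to the list of the $f_i$, and
choose the grid so that the values $\chi(y_l)$ are equally spaced. The
rest of the proof of Theorem~\ref{th2}(i) is unchanged.
\end{proof}

The {\it shortest-job-first} discipline always selects a shortest waiting
customer and forms no batches.

\begin{prop}\label{p5}
Let $m=1$, $\lambda_2=1$, $b_2=1/2$ and $\gamma=H^{-3}$. Let $\sigma=H$
with probability $1/H$, and $\sigma=0$ otherwise. For all large $H$,
there is a rate $\lambda_1$ at which the system is stable under FIFO and
unstable under shortest-job-first.
\end{prop}

\begin{proof}
Take $v_0=v_1=v_2=\alpha/(1+\alpha^2)$, so that
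$\ell_1(y)=\ell_2(y)=g+v_0(1-y)$. For $y^0$, equations \eqref{bal} and
\eqref{ident} give
$$
c^0=g+v_0(1-\beta)s_2,\qquad s_2=\alpha\bigl(1-\mu(1-\beta)\bigr).
$$
Put $\kappa=1-\alpha+e^{-H/4}$ and $\varphi(y)=g+v_0(1-y-\kappa)$. As
$H\to\infty$, the numbers $g$, $v_0$ and $\mu$ tend to $1/2$, while
$1-\beta\sim1/H$ and $\kappa\sim H^{-3}$. For large $H$, therefore,
$$
\bar\varphi-c^0\ge v_0\bigl(\mu(1-\beta)^2-\kappa\bigr)>0 .
$$
Let $\lambda_1=r(\bar\varphi)<r^0$. Then FIFO is stable, $\varepsilon=0$,
and $\lambda_1\to1/2$.

Now use shortest-job-first. Call a slot {\it bad} if it is dirty and a
customer of size $H$ is selected. For $n<\tau$ we have
$D_n\ge v_0\kappa-v_0\I(\text{slot $n$ is bad})$. If a bad slot starts
the first long service of its visit, then station 2 received a customer
during the preceding trip. If it starts the second, then no short
customer arrived during the first. Given ${\cal F}_n$, the mean number of
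such trips and services between slots $n$ and $n+1$ is at most
$1-\alpha+e^{-\lambda_1(H-1)}\le\kappa$. Allowing for the trip before the
first slot, the mean number of bad slots before $\tau$ is at most
$1+\kappa\E_q(\tau-1)$. If the system were stable, we would have
$\E_q\sum_{n<\tau}D_n\ge-v_0$ for all $q$, contradicting (A).
\end{proof}

\noindent{\bf Remark.} Proposition~\ref{p5} shows only that
shortest-job-first can lose capacity; the loss it establishes is small.
Theorem~\ref{th1} settles the critical case $\lambda_1=r^+$, but it does
not say whether every discipline is stable at $\lambda_1=r^-$ when
$r^-<r^+$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armony, M., Bambos, N. (2003). Queueing dynamics and maximal
throughput scheduling in switched processing systems. {\it Queueing
Systems} 44.
\item Chernova, N., Foss, S., Kim, B. (2012a). On the stability of a
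polling system with an adaptive service mechanism. {\it Ann. Oper. Res.}
198; arXiv:1105.2069.
\item Chernova, N., Foss, S., Kim, B. (2012b). A polling system whose
stability region depends on a whole distribution of service times.
arXiv:1205.6234.
\item Chojecki, T., Kruk, \L. (2022). Instability of SRPT, SERPT and SJF
multiclass queueing networks. {\it Queueing Systems} 101.
\item Coffman, E.G., Stolyar, A.L. (2001). Bandwidth packing.
{\it Algorithmica} 29.
\item Dai, J.G., Hasenbein, J.J., Vande Vate, J.H. (2004). Stability and
instability of a two-station queueing network. {\it Ann. Appl. Probab.}
14.
\item Derman, C., Lieberman, G.J., Ross, S.M. (1972). A sequential
stochastic assignment problem. {\it Management Science} 18.
\item DeVore, R.A., Lorentz, G.G. (1993). {\it Constructive
Approximation}. Springer.
\item Foss, S. (2009). Some open problems related to stability.
arXiv:0909.0462.
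\item Fricker, C., Ja\"{\i}bi, M.R. (1994). Monotonicity and stability of
periodic polling models. {\it Queueing Systems} 15.
\item Gluskin, E.D. (1974). On a problem concerning diameters.
{\it Dokl. Akad. Nauk SSSR} 219.
\item Pinkus, A. (1985). {\it $n$-Widths in Approximation Theory}.
Springer.
\item Verloop, M., Borst, S., N\'u\~nez-Queija, R. (2005). Stability of
size-based scheduling disciplines in resource-sharing networks.
{\it Performance Evaluation} 62.
\item Wierman, A., Winands, E.M.M., Boxma, O.J. (2007). Scheduling in
polling systems. {\it Performance Evaluation} 64.
\item Yao, H., Kowalik, W., Grosof, I. (2026). Throughput-optimal
multiresource-job scheduling with continuous requirement distribution.
arXiv:2605.21715.
\end{list}}

\end{document}
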